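# REGULARIZATION THAT IS EXACT FOR EVERY COST VECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solvable linear program is exactly regularized by any real-valued coercive convex function, whatever its cost vector. We ask which other convex programs have this property for a given such function. For a semialgebraic convex program, we show that the regularization is exact for every cost vector that admits a solution if and only if the selection problem has only finitely many optimal values as the cost varies. The program must be semialgebraic, but the regularization function need not be.

We use this result to classify semidefinite programs with bounded feasible sets, a fixed constraint map, and arbitrary costs and feasible right-hand sides. Tikhonov regularization is always exact if and only if each block is either constrained only through its trace or confined to a line. For a single block, some real-valued strictly convex function is always exact if and only if the null space of the constraint map has dimension at most one, has codimension one, or contains no nonzero singular matrix. The dimensions possible in the last case are given by the Radon–Hurwitz numbers.

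**Key words.** exact regularization, selection problem, semialgebraic set, semidefinite program, exposed face, Radon–Hurwitz number

## 1. Introduction

A regularization function is usually chosen before the data of a problem are known. In linear programming nothing is lost by this: for each cost vector, a small enough multiple of the function selects a true solution. On a curved feasible set the same function may work for one cost and fail for the next. We study when it works for all of them.

Consider the family of convex programs

$$(\mathrm P)\qquad \underset{x}{\text{minimize}}\quad f_c(x):=f(x)+c^Tx\quad\text{subject to}\quad x\in\mathcal C,$$

where $f:\mathbb R^n\to\mathbb R$ is convex, $\mathcal C$ is nonempty, closed and convex, and the cost $c$ is a parameter. Let $p(c)$ be the optimal value and $\mathcal S(c)$ the solution set, and put $\mathcal D=\{c\mid\mathcal S(c)\ne\emptyset\}$. A convex function $\phi:\mathbb R^n\to\mathbb R$ gives the regularized problem

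$$(\mathrm P_\delta)\qquad \underset{x}{\text{minimize}}\quad f_c(x)+\delta\phi(x)\quad\text{subject to}\quad x\in\mathcal C,$$

with solution set $\mathcal S_\delta(c)$. Following Friedlander and Tseng [9], we call $\phi$ *exact at* $c\in\mathcal D$ if $\mathcal S_\delta(c)\subseteq\mathcal S(c)$ for all sufficiently small $\delta>0$. We call $\phi$ *universally exact* if it is exact at every $c\in\mathcal D$. The threshold for $\delta$ may depend on $c$, as it does for linear programs (LPs).

Universal exactness for LPs goes back to Mangasarian and Meyer [14], and was extended to nondifferentiable convex $\phi$ in [9, Corollary 2.3]. Recent work on polytopes determines the Tikhonov threshold [10], estimates thresholds for Gaussian costs [8], and compares linear minimization with projection [17].

Beyond polyhedra, the criteria known to us treat one problem at a time. They include the linearization test of Ferris and Mangasarian [7], the multiplier criterion of [9], the sharpness condition of Bui, Burachik, Nurminski, and Tam [4], and the recovery conditions of Lai and Yin [12]. In a dual setting, Bungert and Burger [5] characterize the data whose regularization path starts with a line segment. We know of no earlier characterization of universal exactness for a given $\phi$.

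Our analysis rests on the selection problem of [9],

$$(\mathrm P^\phi)\qquad \underset{x}{\text{minimize}}\quad \phi(x)\quad\text{subject to}\quad x\in\mathcal C,\quad f_c(x)\le p(c).$$

Let $\mathcal S^\phi(c)$ be its solution set and $v(c)$ its optimal value, which we call the *selection value*. In §2 we prove our main result: for semialgebraic $f$ and $\mathcal C$, a function $\phi$ with bounded level sets on $\mathcal C$ is universally exact if and only if $v(\mathcal D)$ is a finite set; see Theorem 2.2. For LPs this set is finite because a polyhedron has finitely many faces. The theorem says that this is the only feature of LPs that matters.

### 1.1. Applications

We give three applications. The last two concern semidefinite programs (SDPs) with bounded feasible sets.

*Linear objectives (§2.1).* On a closed convex semialgebraic set, Tikhonov regularization is universally exact if and only if the exposed faces lie at finitely many distances from the origin. On the feasible set of the max-cut relaxation of order at least three, no real-valued strictly convex function is universally exact.

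*Tikhonov regularization of SDPs (§3).* We find all constraint maps of block SDPs for which the squared Frobenius norm is exact for every cost and every feasible right-hand side; see Theorem 3.1.

*Strictly convex regularization of SDPs (§4).* For a single block, we find all constraint maps for which some real-valued strictly convex function has this property. Besides the maps of §3 and their congruent images, there is exactly one further family, which occurs only in even order; see Theorem 4.1 and Corollary 4.5.

### 1.2. Assumptions

The first assumption below holds throughout, and the second holds in §§3–4.

**Assumption 1.1** (Bounded level sets). *The set $\{x\in\mathcal C\mid\phi(x)\le\beta\}$ is bounded for each $\beta\in\mathbb R$.*

This is automatic if $\mathcal C$ is compact. It makes $\mathcal S^\phi(c)$ and $\mathcal S_\delta(c)$ nonempty and compact for $c\in\mathcal D$ and $\delta>0$. Because $\phi$ is real-valued, it is Lipschitz continuous and has bounded subgradients on bounded sets [16, Theorem 24.7].

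**Assumption 1.2** (Bounded SDPs). *We have $f=0$ and $\mathcal C=\{x\in\mathcal K\mid Ax=b\}$, where $\mathcal K=\mathbb S^{n_1}_+\times\cdots\times\mathbb S^{n_K}_+$ and the null space $\mathcal L$ of $A$ satisfies $\mathcal L\cap\mathcal K=\{0\}$.*

The last condition says that all feasible sets are bounded. Equivalently, $\mathcal L^\perp$ meets the interior of $\mathcal K$. Blocks of order one are allowed.

We use the trace inner product on the space $\mathbb S^n$ of real symmetric matrices, and write $a\odot a'=aa'^T+a'a^T$. The matrices $a\odot a'$ with $a\perp a'$ span the traceless matrices. A matrix is *supported on* a subspace if its range lies in that subspace. We also use a standard fact: if $X\succeq0$ and the quadratic form of $D$ is positive definite on $\ker X$, then $X+sD\succ0$ for all small $s>0$.

## 2. Main results

Let $f=0$ and $\phi(x)=\|x\|^2$. If $\mathcal C$ is the unit disk, then $\phi$ is universally exact, and $v(c)=1$ for all $c\ne0$. If $\mathcal C$ is the ellipse $x_1^2/4+x_2^2\le1$, then $\phi$ is exact at $c\neq0$ only when $c$ is parallel to an axis. These are the costs at which $v$ is stationary. The first theorem shows that exactness always lies between local minimality and stationarity of $v$.

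**Theorem 2.1.** *Let $c\in\mathcal D$.*

(a) *The function $v$ is lower semicontinuous on $\mathcal D$.*

(b) *Suppose that $v(c')\ge v(c)$ for all $c'\in\mathcal D$ with $\|c'-c\|<r$. Let $\ell>0$ bound the norms of the subgradients of $\phi$ on $\{x\in\mathcal C\mid\phi(x)\le v(c)\}$. Then $\mathcal S_\delta(c)=\mathcal S^\phi(c)$ for all $\delta\in(0,r/\ell)$.*

(c) *If $\phi$ is exact at $c$, then $v(c')\ge v(c)-o(\|c'-c\|)$ as $c'\to c$ in $\mathcal D$.*

*Proof.*

Part (a). Suppose that $c_k\to c$ and $v(c_k)\le\beta$, and choose $x_k\in\mathcal S^\phi(c_k)$. By Assumption 1.1, the sequence $x_k$ has a cluster point $\bar x$. Passing to the limit in $f_{c_k}(x_k)\le f_{c_k}(x)$, for $x\in\mathcal C$, shows that $\bar x\in\mathcal S(c)$. Hence $v(c)\le\phi(\bar x)\le\beta$.

Part (b). Let $x\in\mathcal S_\delta(c)$. Comparison with a point of $\mathcal S^\phi(c)$ gives

$$f_c(x)+\delta\phi(x)\le p(c)+\delta v(c),\tag{2.1}$$

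so $\phi(x)\le v(c)$. By the sum rule [16, Theorem 23.8], there is an $\eta\in\partial\phi(x)$ with $x\in\mathcal S(c+\delta\eta)$. Because $\|\delta\eta\|<r$,

$$v(c)\le v(c+\delta\eta)\le\phi(x).$$

Thus $\phi(x)=v(c)$, and (2.1) gives $x\in\mathcal S^\phi(c)$. All points of $\mathcal S^\phi(c)$ have the same objective value in $(\mathrm P_\delta)$, so the two sets coincide.

Part (c). By [9, Theorem 2.1(c)], exactness implies that $(\mathrm P^\phi)$ has a Lagrange multiplier. That is, for some $\mu\ge0$,

$$v(c)\le\phi(x)+\mu\,(f_c(x)-p(c))\quad\text{for all}\quad x\in\mathcal C.\tag{2.2}$$

If the assertion fails, there are $\kappa>0$ and $c_k\to c$, $c_k\ne c$, with $v(c_k)\le v(c)-\kappa\|c_k-c\|$. As in part (a), we may assume that points $x_k\in\mathcal S^\phi(c_k)$ converge to some $\bar x\in\mathcal S(c)$. Then

$$f_c(x_k)-p(c)=f_{c_k}(x_k)-f_{c_k}(\bar x)+(c-c_k)^T(x_k-\bar x)\le\|c-c_k\|\,\|x_k-\bar x\|.$$

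Setting $x=x_k$ in (2.2) yields $\kappa\le\mu\|x_k-\bar x\|\to0$, a contradiction. □

The next theorem is our main result. Its second part is in the spirit of the nonsmooth Sard theorem of Bolte, Daniilidis, Lewis, and Shiota [3]. That theorem does not apply directly, because $\phi$ is arbitrary and so $v$ need not be stratifiable. We use instead the piecewise continuity of semialgebraic set-valued maps, a theme developed by Daniilidis and Pang [6].

**Theorem 2.2.**

(a) *If $v(\mathcal D)$ is finite, then $\phi$ is universally exact.*

(b) *Suppose that $f$ and $\mathcal C$ are semialgebraic. There is a partition of $\mathcal D$ into semialgebraic sets $\mathcal D_1,\dots,\mathcal D_N$, depending only on $f$ and $\mathcal C$, such that the following are equivalent for every $\phi$ satisfying Assumption 1.1:*

- *$\phi$ is universally exact;*
- *$v$ is constant on each $\mathcal D_i$;*
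- *$v(\mathcal D)$ is finite.*

*Proof.*

Part (a). Every point is a local minimizer of a lower semicontinuous function with finite range. Apply Theorem 2.1(a)–(b).

Part (b). The graph $\Gamma=\{(c,x)\mid x\in\mathcal S(c)\}$ is semialgebraic. Apply Hardt's triviality theorem [2, Theorem 9.3.2] to the projection $\Gamma\to\mathcal D$. It gives a finite semialgebraic partition $\{\mathcal D_i\}$, sets $F_i$, and homeomorphisms from $\mathcal D_i\times F_i$ onto the part of $\Gamma$ over $\mathcal D_i$ that commute with the projections to $\mathcal D_i$. After splitting the $\mathcal D_i$ into their finitely many components, we may assume that any two points of $\mathcal D_i$ are joined in $\mathcal D_i$ by a continuous semialgebraic path [2, §§2.4–2.5].

Let $c\in\mathcal D_i$ and $x\in\mathcal S^\phi(c)$. Holding the $F_i$-coordinate of $(c,x)$ fixed gives a continuous map $\xi$ on $\mathcal D_i$ with $\xi(c')\in\mathcal S(c')$ and $\xi(c)=x$. Since $v\le\phi\circ\xi$, with equality at $c$, the restriction of $v$ to $\mathcal D_i$ is upper semicontinuous. By Theorem 2.1(a), it is continuous.

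Suppose that $\phi$ is universally exact. Let $c(t)$ be a continuous semialgebraic path in $\mathcal D_i$, and put $g(t)=v(c(t))$. The path is differentiable outside a finite set. At each point $t$ of differentiability, Theorem 2.1(c) gives

$$g(s)\ge g(t)-o(|s-t|)\quad\text{as}\quad s\to t.$$

A continuous function whose lower right Dini derivative is nonnegative on an interval is nondecreasing there. Hence $g$ is nondecreasing. The same argument applies to the reversed path, so $g$ is constant.

Thus the first condition implies the second. The second implies the third, and the third implies the first by part (a). □

The semialgebraic hypothesis in part (b) cannot be removed; see §6.

### 2.1. Linear objectives

Let $f=0$. The sets $\mathcal S(c)$, $c\in\mathcal D$, are then the exposed faces of $\mathcal C$, including $\mathcal C$ itself. For polyhedral $\mathcal C$, Theorem 2.2(a) recovers [9, Corollary 2.3] under Assumption 1.1.

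For $\phi(x)=\|x\|^2$, the solution of $(\mathrm P_\delta)$ is the projection of $-c/(2\delta)$ onto $\mathcal C$. So on a closed convex semialgebraic set, every solvable linear objective $c^Tx$ is minimized by the projection of $-tc$ for all large $t$ if and only if the exposed faces lie at finitely many distances from the origin.

The following corollary provides the obstructions that we use in §4.

**Corollary 2.3.** *Suppose that $f=0$, that $\mathcal C$ is compact and semialgebraic, and that $\phi$ is universally exact.*

(a) *The function $\phi$ takes finitely many values on the closure of the set of extreme points of $\mathcal C$.*

(b) *If $\phi$ is strictly convex, then this closure contains no line segment, and there is an $\epsilon>0$ such that every exposed face with more than one point has diameter at least $\epsilon$.*

*Proof.* The value of $\phi$ at an exposed point lies in the finite set $v(\mathcal D)$. Exposed points are dense among the extreme points [16, Theorem 18.6], which proves (a).

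A strictly convex function takes infinitely many values on a segment, which proves the first claim in (b). On an exposed face with more than one point, $\phi$ is nonconstant. Its minimum there lies in $v(\mathcal D)$. So does its maximum, which is attained at an extreme point. The two therefore differ by at least the smallest gap in $v(\mathcal D)$, and the Lipschitz continuity of $\phi$ bounds the diameter from below. □

As an example, consider the max-cut feasible set $\{X\in\mathbb S^n_+\mid X_{jj}=1\text{ for all }j\}$ with $n=3$. Let $X$ be the Gram matrix of three unit vectors in the plane, at angles $0,\alpha,\beta$, no two of them parallel. Its kernel is spanned by a vector $z$ with no zero entries. No nonzero symmetric $3\times3$ matrix with zero diagonal annihilates $z$, so $X$ is exposed by the cost $zz^T$.

As $\alpha\to0$, the off-diagonal entries of $X$ tend to $(1,\cos\beta,\cos\beta)$, and these limits fill a segment. By Corollary 2.3(b), no real-valued strictly convex function is universally exact. The same holds for all $n>3$, since the set of order three is affinely isomorphic to a face of the set of order $n$.

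## 3. Tikhonov regularization of semidefinite programs

In this section we fix $A$ and let both $b$ and $c$ vary. Write $x=(x_1,\dots,x_K)$ for the blocks of $x$, and define

$$\mathcal M_i=\{d_i\mid d\in\mathcal L\},\qquad \mathcal L_i=\{d_i\mid d\in\mathcal L,\ d_j=0\text{ for all }j\ne i\}\subseteq\mathcal M_i.$$

The sufficiency proof below uses the familiar reduction of spectral problems to diagonal matrices; see Lewis [13].

**Theorem 3.1.** *Under Assumption 1.2, the function $\phi(x)=\sum_i\|x_i\|_F^2$ is universally exact for every feasible $b$ if and only if each block $i$ satisfies one of the following conditions:*

(i) *$\mathcal L_i$ contains all traceless matrices, i.e., $Ax$ depends on $x_i$ only through $\operatorname{tr}x_i$;*

(ii) *$\dim\mathcal M_i\le1$, i.e., the equations $Ax=b$ confine $x_i$ to a line.*

*Proof.*

*Sufficiency.* Fix $b$. Let $\mathcal C'$ be the set of feasible points whose blocks of type (i) are diagonal. Each remaining block lies on a line, which meets the semidefinite cone in a closed interval. Hence $\mathcal C'$ is a polytope.

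Orthogonal conjugation of a block of type (i) preserves $\mathcal C$ and $\phi$. In computing $v(c)$ we may therefore assume that the corresponding blocks of $c$ are diagonal. Deleting the off-diagonal entries of these blocks of $x$ maps $\mathcal C$ onto $\mathcal C'$, preserves the cost, and does not increase $\phi$. So $v(c)$ is the minimum of $\phi$ over a face of $\mathcal C'$, and Theorem 2.2(a) applies.

*Necessity.* Fix $i$ with $\dim\mathcal M_i\ge2$. Call $z\in\mathbb R^{n_i}$ *good* if $z^TDz\ne0$ for some $D\in\mathcal M_i$. We first show that

$$z\text{ good},\quad D\in\mathcal M_i,\quad z^TDz=0\quad\Longrightarrow\quad z\odot Dz\in\mathcal L_i.\tag{3.1}$$

Normalize $z$, and put $P=I-zz^T$. Let $\Pi$ be the orthogonal projection that replaces $x_i$ by $Px_iP$ and leaves the other blocks unchanged. Take any $y\in\mathcal L^\perp\cap\operatorname{int}\mathcal K$, and set $x=\Pi y$ and $b=Ax$. Let $c$ have $i$th block $zz^T$ and all other blocks zero.

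Then $p(c)=0$, and $\mathcal S(c)$ consists of the feasible points fixed by $\Pi$. Each such point $x'$ satisfies $\langle x,x'-x\rangle=\langle y,x'-x\rangle=0$. Thus $\mathcal S^\phi(c)=\{x\}$.

If $d\in\mathcal L$ and $z^Td_iz>0$, then $x+td$ is feasible for small $t>0$, and (2.2) gives

$$2\langle x,d\rangle+\mu z^Td_iz\ge0.$$

Because $z$ is good, this inequality extends by continuity to all $d\in\mathcal L$ with $z^Td_iz=0$. Applying it to $\pm d$ gives $\langle y,\Pi d\rangle=\langle x,d\rangle=0$ for such $d$. Since $y$ ranges over a nonempty open subset of $\mathcal L^\perp$, we obtain $\Pi d\in\mathcal L$. Hence $d-\Pi d\in\mathcal L$. Its only possibly nonzero block is $d_i-Pd_iP=z\odot d_iz$, which proves (3.1).

Choose linearly independent $D,D'\in\mathcal M_i$, and define

$$w(z)=(z^TD'z)Dz-(z^TDz)D'z.$$

This polynomial map is not identically zero, because it is a multiple of the gradient of the nonconstant quotient $z^TDz/z^TD'z$. For a dense set of $z$, therefore, $z$ is good and $w(z)\ne0$. For these $z$ we have $w(z)\perp z$, and (3.1) gives $z\odot w(z)\in\mathcal L_i$. If $n_i=2$, these matrices span the traceless matrices, and (i) holds.

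Suppose that $n_i\ge3$. Call $a\ne0$ *full* if $a\odot a'\in\mathcal L_i$ for all $a'\perp a$. We claim that $a$ is full as soon as $a^\perp$ contains a good vector and $a\odot a'\in\mathcal L_i$ for one nonzero $a'\perp a$. Indeed, the good vectors $z\in a^\perp$ with $z^Ta'\ne0$ are then dense in $a^\perp$. For each of them, (3.1) with $D=a\odot a'$ gives $a\odot z\in\mathcal L_i$.

In particular, some $w=w(z)$ is full. Let $a\perp w$ be nonzero, and choose $a''\ne0$ orthogonal to both $a$ and $w$. The vector $w+a''\in a^\perp$ is good, because the quadratic form of $w\odot a''\in\mathcal L_i$ does not vanish on it. By the claim, $a$ is full.

So every nonzero vector orthogonal to a full vector is full. Any two vectors have a common nonzero orthogonal vector, so all nonzero vectors are full. Hence (i) holds. □

## 4. Strictly convex regularization of semidefinite programs

Theorem 3.1 leaves open whether another regularization function could do better. We settle this for a single block, $\mathcal K=\mathbb S^n_+$. By Assumption 1.2, every nonzero matrix in $\mathcal L$ is then indefinite. The nonempty feasible sets are the *slices*

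$$\mathcal C_X=(X+\mathcal L)\cap\mathbb S^n_+,\qquad X\succeq0.$$

We call $\mathcal L$ *regularizable* if there is a strictly convex $\phi:\mathbb S^n\to\mathbb R$ that is universally exact on every slice. This property is invariant under congruences $X\mapsto TXT^T$ with $T$ invertible.

**Theorem 4.1.** *A subspace $\mathcal L\subseteq\mathbb S^n$ with $\mathcal L\cap\mathbb S^n_+=\{0\}$ is regularizable if and only if one of the following holds:*

(i) *$\dim\mathcal L\le1$;*

(ii) *$\mathcal L$ has codimension one;*

(iii) *every nonzero matrix in $\mathcal L$ is nonsingular.*

*In case* (iii), *one may take*

$$\phi(X)=\|AX\|^2+\exp(-\lambda_{\min}(X)).\tag{4.1}$$

We prove necessity by induction on $n$, using three lemmas. For $z\ne0$, put

$$\mathcal N_z=\{D\in\mathcal L\mid Dz=0\},\qquad F_X(z)=\{X'\in\mathcal C_X\mid X'z=0\}.$$

When nonempty, $F_X(z)$ is the face of $\mathcal C_X$ exposed by $zz^T$. Let $Z$ be the set of nonzero $z$ at which $\dim\mathcal N_z$ is smallest. It is open and dense, since it is the set where the linear map $D\mapsto Dz$ on $\mathcal L$ has maximal rank.

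**Lemma 4.2.** *Suppose that $\mathcal L$ is regularizable.*

(a) *Each $\mathcal N_z$ is regularizable as a space of symmetric matrices on $z^\perp$.*

(b) *For each $X\succeq0$, the set of $z$ for which $F_X(z)$ has more than one point is closed in $\mathbb R^n\setminus\{0\}$.*

*Proof.*

Part (a). The slices of $\mathcal N_z$ are the sets $F_X(z)$ with $X\succeq0$ and $Xz=0$. Their exposed faces are faces of $\mathcal C_X$, and every face of an affine section of $\mathbb S^n_+$ is exposed [15]. By Theorem 2.2(b), $\phi$ has finitely many minimum values on these faces. By Theorem 2.2(a), it is universally exact on $F_X(z)$.

Part (b). Let $z_k\to z\ne0$, where each $F_X(z_k)$ has more than one point. By Corollary 2.3(b), each contains two points at distance at least $\epsilon$. Since $\mathcal C_X$ is compact, a subsequence of these pairs converges to a pair of distinct points of $F_X(z)$. □

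**Lemma 4.3.** *Suppose that $\mathcal L$ is regularizable, that $\dim\mathcal L\ge2$, and that $\mathcal N_z=\{0\}$ for some $z\ne0$. Then every nonzero matrix in $\mathcal L$ is nonsingular.*

*Proof.* We first show that

$$\phi\text{ is constant on the singular matrices of }\mathcal C_X,\quad\text{for each }X\succ0.\tag{4.2}$$

For $U$ in the unit sphere of $\mathcal L$, let $B(X,U)=X+\tau U$ be the unique singular positive semidefinite matrix on the ray from $X$ in the direction $U$. The number $\tau=-1/\lambda_{\min}(X^{-1/2}UX^{-1/2})$ depends continuously on $(X,U)$. Every singular matrix in $\mathcal C_X$ has this form.

Fix $U$. The set of $X\succ0$ for which $\ker B(X,U)$ is a line spanned by a vector of $Z$ is open. It is also dense. To see this, perturb $B(X,U)$ to a positive semidefinite $B'$ with such a kernel, and replace $X$ by $B'-\tau U$. For $X$ in this set, $B(X,U)$ is an exposed point of $\mathcal C_X$, because $\mathcal N_z=\{0\}$ for $z\in Z$.

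Now let $U$ run through a countable dense subset of the sphere. By Baire's theorem, there is a dense set of $X\succ0$ for which all the corresponding $B(X,U)$ are exposed points. For these $X$, Corollary 2.3(a) shows that $\phi(B(X,\cdot))$ takes finitely many values. It is continuous and the sphere is connected, so it is constant. By continuity in $X$, (4.2) follows.

Suppose that $\mathcal L$ contains a nonzero singular matrix $D$. After a congruence, we may assume that

$$D=\operatorname{diag}(D_0,0),\qquad D_0=\operatorname{diag}(1,-1,d_3,\dots,d_{n-1}),\qquad d_j\in\{0,\pm1\}.$$

For $\alpha\in[0,1)$ and $\epsilon>0$, consider

$$X_\epsilon=\begin{pmatrix}I&\epsilon\sqrt\alpha\,e_1\\ \epsilon\sqrt\alpha\,e_1^T&\epsilon^2\end{pmatrix}\succ0.$$

The Schur complement of the last diagonal entry of $X_\epsilon+tD$ is $I-\alpha e_1e_1^T+tD_0$. It is singular and positive semidefinite at $t=\alpha-1$ and at $t=1$. Applying (4.2) and letting $\epsilon\to0$, we obtain

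$$\phi(X_0+(\alpha-1)D)=\phi(X_0+D)\quad\text{for all}\quad\alpha\in[0,1),$$

where $X_0=\operatorname{diag}(I,0)$. Thus $\phi$ is constant on a segment, which contradicts strict convexity. □

**Lemma 4.4.** *Let $n\ge3$, and suppose that the necessity part of Theorem 4.1 holds in order $n-1$. If $\mathcal L\subseteq\mathbb S^n$ is regularizable and $\mathcal N_z\ne\{0\}$ for all $z\ne0$, then $\mathcal L$ has codimension one.*

*Proof.* After a congruence, we may assume that $I\in\mathcal L^\perp$. Suppose, for a contradiction, that $\mathcal L$ is a proper subspace of the traceless matrices.

*Step 1. If $D\in\mathcal L$ is nonzero and $\dim\ker D\ge2$, then $\mathcal N_z=\mathbb RD$ for every nonzero $z\in\ker D$.*

Since $D$ is indefinite, $n\ge4$. Suppose that $\dim\mathcal N_z\ge2$. The matrix $D$ is singular on $z^\perp$, so $\mathcal N_z$ satisfies neither (i) nor (iii) as a space of matrices on $z^\perp$. By Lemma 4.2(a) and the induction hypothesis, it consists of all traceless matrices supported on $z^\perp$.

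Let $y$ be independent of $z$. Then $\mathcal N_y$ contains the traceless matrices supported on $\{y,z\}^\perp$. These form a space of dimension at least two, and they are singular on $y^\perp$. The same reasoning shows that $\mathcal N_y$ consists of all traceless matrices supported on $y^\perp$. So $\mathcal L$ contains every singular traceless matrix. These span the traceless matrices, a contradiction.

*Step 2. Variation of the kernel.*

The space $\mathcal N_z$ depends smoothly on $z\in Z$, because $D\mapsto Dz$ has constant rank there. Given $z\in Z$, $D\in\mathcal N_z$, and $u\in\mathbb R^n$, there is thus a smooth curve

$$D(t)=D+tD_1+t^2D_2+O(t^3)\in\mathcal N_{z+tu},\qquad D_1,D_2\in\mathcal L.$$

Expanding $D(t)(z+tu)=0$ gives $D_1z=-Du$ and $D_2z=-D_1u$. Hence

$$D_1z=-Du,\qquad z^TD_2z=u^TDu.\tag{4.3}$$

*Step 3. If $z\in Z$, then every nonzero $D\in\mathcal N_z$ has kernel $\mathbb Rz$.*

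Suppose instead that $E=\ker D$ has dimension at least two. By Step 1, $\mathcal N_e=\mathbb RD$ for all nonzero $e\in E$, including $e=z$. Consider vectors $y,u$ such that

$$y^TDy=0,\quad Dy\ne0,\quad u^TDy=0,\quad\text{and either}\quad u=y\ \text{ or }\ u^TDu\ne0.\tag{4.4}$$

We claim that

$$y^TGy=0\quad\text{for every }G\in\mathcal L\text{ with }Gz=-Du.\tag{4.5}$$

Let $D(t)$ be as in Step 2. Since $G-D_1\in\mathcal N_z=\mathbb RD$, the number $\gamma=y^TGy$ equals $y^TD_1y$. Suppose that $\gamma\ne0$, and put $T=\operatorname{span}\{y,u\}$. If $u=y$, then $y^TD(t)y=\gamma t+O(t^2)$. Otherwise the quadratic form of $D(t)$ on $T$ has determinant $\gamma t\,u^TDu+O(t^2)$ in the basis $y,u$. In both cases, $D(t)$ is definite on $T$ for all small $t\neq0$ of a suitable sign.

By (4.4), $z\notin T$. Let $X$ be the orthogonal projector with kernel $N=\mathbb Rz\oplus T$. Every point of $F_X(z)$ has the form $X+sD$. Since $y^T(X+sD)y=0$, semidefiniteness forces $(X+sD)y=sDy=0$, and so $s=0$. Thus $F_X(z)=\{X\}$.

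On the other hand, both $X$ and $D(t)$ annihilate $z+tu$. On the complementary subspace $T\oplus N^\perp$, the form $X$ is positive semidefinite with null space $T$. For the values of $t$ above, it follows that $X+sD(t)\succeq0$ for small $s\ne0$ of a suitable sign. So $F_X(z+tu)$ has more than one point for arbitrarily small $t$. This contradicts Lemma 4.2(b) and proves (4.5).

We now choose a vector $u$ with $Du\ne0$ and a set $\mathcal Y$.

- If $\operatorname{rank}D\ge3$, let $u$ be an eigenvector with nonzero eigenvalue such that $D$ is still indefinite on $u^\perp$. Put $\mathcal Y=\{y\in u^\perp\mid y^TDy=0,\ Dy\ne0\}$.
- If $\operatorname{rank}D=2$, choose $u$ with $u^TDu=0$ and $Du\ne0$. Put $\mathcal Y=u+E$.

In both cases, $\mathcal Y+E=\mathcal Y$ and $\mathcal Y$ spans the hyperplane $(Du)^\perp$. In the first case this uses the fact that the isotropic vectors of an indefinite form that lie outside its kernel span the whole space.

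By (4.3), there is a $G\in\mathcal L$ with $Gz=-Du$. By (4.5), $y^TGy=0$ for all $y\in\mathcal Y$. (In the second case $Dy=Du$, and we apply (4.5) with $y$ in the role of $u$.) Replacing $y$ by $y+se$ shows that $y^TGe=0$ for all $y\in\mathcal Y$ and $e\in E$. Thus $G$ maps $E$ into the line $\mathbb RDu$.

Since $\dim E\ge2$, we have $Ge=0$ for some nonzero $e\in E$. Then $G\in\mathcal N_e=\mathbb RD$, which contradicts $Gz\ne0$.

*Step 4. Let $\Omega\subseteq Z$ be an open ball, and let $z,z'\in\Omega$. For each $X\succeq0$ with kernel $\mathbb Rz$, the slice $\mathcal C_X$ contains a matrix with kernel $\mathbb Rz'$.*

Let $w\in\Omega$. By Step 3, a nonzero $D\in\mathcal N_w$ has range $w^\perp$. The first equation in (4.3) shows that $\mathcal Lw\supseteq w^\perp$, and the second shows that $\mathcal Lw\not\subseteq w^\perp$. Hence $\mathcal Lw=\mathbb R^n$.

Next, $F_X(w)$ has more than one point if and only if it contains a matrix of rank $n-1$. Indeed, such a matrix can be moved slightly along $\mathcal N_w\ne\{0\}$. Conversely, if $X_1\neq X_2$ belong to $F_X(w)$, then

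$$\ker(X_1+X_2)\subseteq\ker(X_1-X_2)=\mathbb Rw,$$

so their midpoint has rank $n-1$.

The set of $w\in\Omega$ with these equivalent properties contains $z$, and it is closed in $\Omega$ by Lemma 4.2(b). It is also open. To see this, let $X'\in\mathcal C_X$ have kernel $\mathbb Rw$. Because $\mathcal Lw=\mathbb R^n$, for $w'$ near $w$ the equation $Dw'=-X'w'$ has a small solution $D\in\mathcal L$. Then $X'+D$ has $n-1$ positive eigenvalues and annihilates $w'$. The set is therefore all of $\Omega$.

*Step 5. Conclusion.*

Let $Y\in\mathcal L^\perp$, and let $Y_z$ be its compression to $z^\perp$. The smallest and largest eigenvalues of $Y_z$ are the infimum and supremum of $\langle Y,X\rangle/\operatorname{tr}X$ over all $X\succeq0$ with kernel $\mathbb Rz$. This quotient is constant on slices. By Step 4, these two eigenvalues $\lambda_-$ and $\lambda_+$ do not depend on $z\in\Omega$. Hence

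$$z^T\operatorname{adj}(Y-\lambda_\pm I)\,z=\|z\|^2\det(Y_z-\lambda_\pm I)=0\quad\text{for all}\quad z\in\Omega.$$

Both adjugates therefore vanish, so $\lambda_-$ and $\lambda_+$ are multiple eigenvalues of $Y$.

If $n=3$, this forces $\lambda_-=\lambda_+$. The quadratic form of $Y-\lambda_+I$ then vanishes on infinitely many planes $z^\perp$, so $Y=\lambda_+I$. Thus $\mathcal L^\perp=\mathbb RI$, a contradiction.

If $n\ge4$, choose $Y\in\mathcal L^\perp$ with as many distinct eigenvalues as possible. Let $V$ be an eigenspace of $Y$ of dimension at least two, with eigenvalue $\lambda$. For $Y'\in\mathcal L^\perp$, the eigenvalues of $Y+tY'$ near $\lambda$ are $\lambda+t\mu_j+o(t)$, where the $\mu_j$ are the eigenvalues of the compression of $Y'$ to $V$ [11, Chapter II]. By the choice of $Y$, all the $\mu_j$ are equal.

Hence every traceless matrix supported on $V$ is orthogonal to $\mathcal L^\perp$, and so lies in $\mathcal L$. Two independent traceless matrices supported on one plane in $V$ have a common kernel of dimension $n-2\ge2$. This contradicts Step 1. □

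*Proof of Theorem 4.1.* For $n\le2$, every subspace under consideration satisfies (i) or (ii). For $n\ge3$, necessity follows by induction from Lemmas 4.3 and 4.4.

For sufficiency, Theorem 3.1 covers case (i). It also covers case (ii), after a congruence that makes $\mathcal L$ the space of traceless matrices.

In case (iii), both terms of (4.1) are convex. Suppose that their sum is affine on a segment with direction $D\ne0$. Then both terms are affine there. The first gives $D\in\mathcal L$. Since the exponential is increasing and strictly convex, the second gives that $\lambda_{\min}$ has a constant value $\lambda$ on the segment. For a point $X$ of the segment, the polynomial $t\mapsto\det(X-\lambda I+tD)$ then vanishes identically. Its coefficient of $t^n$ is $\det D$, which contradicts (iii). So $\phi$ is strictly convex.

Now fix a feasible $b$ and a cost $c$. If $\mathcal S(c)$ contains a positive definite matrix, then $c\perp\mathcal L$ and $\mathcal S(c)$ is the whole slice. Otherwise $\lambda_{\min}=0$ on $\mathcal S(c)$, and $v(c)=\|b\|^2+1$. Thus $v$ takes at most two values, and Theorem 2.2(a) applies. □

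Write $k=2^{4a+r}q$ with $q$ odd and $0\le r\le3$. The Radon–Hurwitz number of $k$ is $\rho(k)=8a+2^r$. Adams, Lax, and Phillips [1] prove that the largest dimension of a subspace of $\mathbb S^n$ satisfying (iii) is $\rho(n/2)+1$ for even $n$, and $1$ for odd $n$.

Such a subspace of dimension at least two automatically meets $\mathbb S^n_+$ only at zero. Otherwise it would contain a definite $D$, and for an independent $D'$ in it, some $D'-\lambda D$ would be singular. We obtain the following corollary.

**Corollary 4.5.** *Let $2\le d\le n(n+1)/2-2$. There is a regularizable subspace $\mathcal L\subseteq\mathbb S^n$ of dimension $d$ with $\mathcal L\cap\mathbb S^n_+=\{0\}$ if and only if $n$ is even and $d\le\rho(n/2)+1$. In particular, this requires $d\le2\log_2n+1$.*

For example, let $n=4$, and let $\mathcal L$ consist of the matrices

$$\begin{pmatrix}tI&R\\R^T&-tI\end{pmatrix},\qquad R=\begin{pmatrix}r&-s\\s&r\end{pmatrix}.$$

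The square of such a matrix is $(r^2+s^2+t^2)I$, so (iii) holds with $d=3$. Tikhonov regularization fails for some $b$ and $c$ by Theorem 3.1, whereas (4.1) is exact for all feasible $b$ and all $c$.

## 5. Discussion

For an LP, any real-valued coercive strictly convex function is exact for all solvable data. Theorem 4.1 shows how little of this carries over to one semidefinite block with bounded feasible sets. Apart from segments and programs with a single constraint, it holds for a suitable function only when the feasible sets have dimension at most $2\log_2n+1$, and never when $n$ is odd.

The restrictions in these results should be kept in mind. Theorems 3.1 and 4.1 require exactness for every feasible right-hand side, including those with no strictly feasible point. For one particular $b$, the relevant test is Theorem 2.2, as in the max-cut example. Our arguments use the fact that $\phi$ is real-valued, so they do not cover barrier functions or other functions with unbounded subgradients on $\mathcal C$. We have not extended Theorem 4.1 to several blocks or to unbounded feasible sets.

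## 6. Appendix

We give a compact convex set on which Tikhonov regularization is universally exact, although $v$ takes infinitely many values. Let $n=2$, $f=0$, $\phi(x)=\|x\|^2$, and

$$\mathcal C=\{x\mid\|x\|\le1,\ \ u_k^Tx\le\cos(2^{-k-3})\text{ for }k=1,2,\dots\},\qquad u_k=(\cos2^{-k},\sin2^{-k}).$$

This is the unit disk with a sequence of disjoint caps removed. The selection values $v(-u_k)=\cos^2(2^{-k-3})$ are all different.

Exactness at $c=0$ is trivial. By scaling, it remains to consider $c=-u$ with $\|u\|=1$. If $u\in\mathcal C$, then $u$ solves (P), and it is the unique solution of $(\mathrm P_\delta)$ for $\delta\le1/2$.

Otherwise $u$ lies in one of the removed open arcs. For every cost near $-u$, the solution set is then the chord of that arc or one of its endpoints. So $v$ takes at most two values near $-u$. By Theorem 2.1(a), $-u$ is a local minimizer of $v$, and by Theorem 2.1(b), $\phi$ is exact there.
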